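# A Short Proof of the Transductive Regression Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cortes and Mohri showed that Vapnik's error bound for transductive classification extends, with the same constants, to all bounded losses. This paper proves their theorem from the definitions in a few lines. The bound is concave in the training error, so a hypothesis can violate it only if one of the level sets of its loss does, and a union bound finishes the proof. The same argument, with an elementary tail estimate, gives their explicit VC-dimension bound with its original constants whenever the test set is at least as large as the training set. We show that the explicit bound is false without that condition and give a corrected form valid for all sample sizes.

## 1 Introduction

In transduction, a learner sees a finite collection of points, receives the labels of $m$ of them chosen at random, and is evaluated on the other $u$. Vapnik [1982, 1998] bounded the test error of classifiers in this setting by a union bound over hypergeometric tails. A one-sided version appears in [Derbeko et al., 2004, Theorem 8 and Corollary 9]. The main theorem of Cortes and Mohri [2006] extends that bound to regression with a bounded loss.

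Their proof applies the classification theorem to the level sets of the loss. It then passes to an integral through Riemann sums, controls an auxiliary integral by the Cauchy-Schwarz inequality, and solves the resulting relative deviation inequality for the test error. We know of no other proof of this theorem. Later transductive bounds rest on other complexity measures, such as stability [Cortes et al., 2008] or global and local Rademacher complexities [El-Yaniv and Pechyony, 2009, Tolstikhin et al., 2014].

We start instead from the inequality to be proved and observe that its right-hand side is concave. One use of Jensen's inequality then turns a violating hypothesis into a violating set. No auxiliary integral, passage to the limit, or relative deviation inequality for real-valued losses is needed.

The level sets and the union bound go back to Vapnik, and our proof shares them with that of Cortes and Mohri. Convexity is also a familiar way of passing from binary losses to their averages in PAC-Bayesian analysis [Derbeko et al., 2004, Maurer, 2004]. For independent samples, Portier [2026] combines a uniform threshold with Jensen's inequality inside a symmetrization argument. The saving here comes from applying convexity directly to the final bound.

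We also treat the explicit bound of Cortes and Mohri [2006, Corollary 1]. Its original derivation goes through a long analysis of ratios of hypergeometric probabilities, omits part of the calculation, and ends with an approximation. Tolstikhin and Lopez-Paz [2016] pointed out a faulty step and recovered the realizable classification case for $m\le u$ under mild side conditions. Following Pechyony [2008], they also noted that the rate should depend on $\min(m,u)$. We replace the whole derivation by a short computation in the manner of Hoeffding [1963] and Chvátal [1979]. It proves the stated bound for $m\le u$ and corrects it for $m>u$.

Section 2 fixes the notation, and Section 3 proves the theorem and its explicit form. The appendices contain the tail estimate and the counterexamples. Neither is used in the proof of the theorem.

## 2 Definition of the Problem

Let $\mathcal X$ be a fixed set of $n=m+u$ examples with fixed labels $y_x$, where $m,u\ge1$. The training set $\mathcal X_m$ is a uniformly random subset of size $m$, and the test set $\mathcal X_u$ is its complement. Each hypothesis $h$ in a nonempty class $H$ has a loss $\ell_h(x)=(h(x)-y_x)^2$. Any other non-negative loss can be used in what follows. The training and test errors are

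$$\widehat R(h)=\frac1m\sum_{x\in\mathcal X_m}\ell_h(x),\qquad R(h)=\frac1u\sum_{x\in\mathcal X_u}\ell_h(x).$$

For a set $A\subseteq\mathcal X$, we write in the same way

$$\widehat R(A)=\frac{|A\cap\mathcal X_m|}{m},\qquad R(A)=\frac{|A\cap\mathcal X_u|}{u},\qquad \Delta(A)=R(A)-\widehat R(A).$$

Since $|A|=m\widehat R(A)+uR(A)$,

$$\widehat R(A)+\frac un\,\Delta(A)=\frac{|A|}{n}.\tag{1}$$

The complexity of $H$ is measured by its family of level sets,

$$\mathcal A=\big\{\{x\in\mathcal X:\ell_h(x)>t\}: h\in H,\ t\ge0\big\},\qquad \mathcal N=|\mathcal A|.$$

This family does not depend on the random split. Its size $\mathcal N$ is the number of equivalence classes denoted $\mathcal N(m+u)$ by Cortes and Mohri [2006].

## 3 Generalization Error Bounds

The theorem is stated in terms of the hypergeometric tail. For $\epsilon\ge0$ and $0\le k\le n$, let

$$\Gamma(\epsilon,k)=\sum_{r:\ \frac{k-r}{u}-\frac rm>\epsilon}\frac{\binom kr\binom{n-k}{m-r}}{\binom nm},\qquad \bar\Gamma(\epsilon)=\max_{0\le k\le n}\Gamma\Big(\epsilon\sqrt{k/n},\,k\Big).$$

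Cortes and Mohri define $\Gamma(\epsilon,k)$ only for $u\epsilon\le k\le m(1-\epsilon)+u$. The sum vanishes outside that range, so $\bar\Gamma$ is the same function. The summand is the probability that a given set of size $k$ contains exactly $r$ training points. Thus the definition says that

$$\bar\Gamma(\epsilon)=\max_{A\subseteq\mathcal X}\ \Pr\Big[\Delta(A)>\epsilon\sqrt{|A|/n}\Big].\tag{2}$$

**Theorem 1** (Cortes and Mohri [2006]) *Suppose that $0\le\ell_h(x)\le B^2$ for all $h\in H$ and $x\in\mathcal X$, where $B\ge0$. Let $\delta>0$, and let $\epsilon\ge0$ be any number with $\mathcal N\,\bar\Gamma(\epsilon)\le\delta$, for instance the least one. Then, with probability at least $1-\delta$, every $h\in H$ satisfies*

$$R(h)\le\widehat R(h)+\frac{u\epsilon^2B^2}{2(m+u)}+\epsilon B\sqrt{\widehat R(h)+\Big(\frac{u\epsilon B}{2(m+u)}\Big)^2}.\tag{3}$$

*Proof.* The case $B=0$ is trivial. Dividing the losses by $B^2$ leaves $\mathcal A$ unchanged, so we may take $B=1$. Inequality 3 then reads $R(h)\le\varphi(\widehat R(h))$ for the concave function

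$$\varphi(a)=a+c+\sqrt{\epsilon^2a+c^2},\qquad c=\frac{u\epsilon^2}{2n}.$$

Fix a split on which some $h$ violates this inequality. Draw $t$ uniformly from $[0,1]$ and let $A_t=\{x:\ell_h(x)>t\}$. Each $x$ lies in $A_t$ with probability $\ell_h(x)$, so by Jensen's inequality,

$$\mathrm E_t\big[R(A_t)\big]=R(h)>\varphi\big(\widehat R(h)\big)=\varphi\big(\mathrm E_t[\widehat R(A_t)]\big)\ge\mathrm E_t\big[\varphi(\widehat R(A_t))\big].\tag{4}$$

Hence some $A\in\mathcal A$ has $R(A)>\varphi(\widehat R(A))$, that is, $\Delta(A)-c>\sqrt{\epsilon^2\widehat R(A)+c^2}$. In particular $\Delta(A)>0$. Squaring and using Equation 1 gives

$$\Delta(A)^2>\epsilon^2\widehat R(A)+2c\,\Delta(A)=\epsilon^2|A|/n.$$

So Inequality 3 can fail only on splits where $\Delta(A)>\epsilon\sqrt{|A|/n}$ for one of the $\mathcal N$ sets $A\in\mathcal A$. By Equation 2, these splits have total probability at most $\mathcal N\,\bar\Gamma(\epsilon)\le\delta$. $\square$

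Inequality 4 uses nothing about $\varphi$ except its concavity. Any concave bound that holds for all level sets therefore holds for all hypotheses. This gives the explicit bound as well.

**Corollary 1** *Suppose that the loss is bounded as in Theorem 1. Let $\delta\in(0,1)$, and set*

$$\alpha=\sqrt{\frac{2(m+u)}{mu}\Big(\log\mathcal N+\log\frac1\delta\Big)},\qquad w=\frac{\max(m,u)}{m+u}.$$

*Then, with probability at least $1-\delta$, every $h\in H$ satisfies*

$$R(h)\le\widehat R(h)+\frac{w\alpha^2B^2}{2}+\alpha B\sqrt{\widehat R(h)+\Big(\frac{w\alpha B}{2}\Big)^2}.\tag{5}$$

*If $\mathcal A$ has VC-dimension at most $d$, with $1\le d\le m+u$, then $\log\mathcal N$ may be replaced by $d\log\frac{(m+u)e}{d}$.*

*Proof.* Take $B=1$ as before. The right-hand side of Inequality 5 is concave in $\widehat R(h)$. By the argument of Inequality 4, a violation by some $h\in H$ implies a violation by some $A\in\mathcal A$. By Proposition 1 (Appendix A) with $L=\log(\mathcal N/\delta)$, each of these $\mathcal N$ sets violates the bound with probability at most $\delta/\mathcal N$. The last statement holds because the bound increases with $\alpha$ and $\mathcal N\le(en/d)^d$ by the lemma of Sauer [1972]. $\square$

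For $m\le u$, we have $w=u/(m+u)$, and this is exactly Corollary 1 of Cortes and Mohri [2006]. Here the VC-dimension is that of the thresholded losses, as their use of Sauer's lemma also requires.

Their statement keeps $w=u/(m+u)$ when $m>u$. Appendix B shows that it then has counterexamples for every ratio $m/u>1$. This does not affect Theorem 1. At zero training error, the corrected bound reads

$$R(h)\le\frac{2B^2\log(\mathcal N/\delta)}{\min(m,u)},$$

which has the dependence on $\min(m,u)$ mentioned in the introduction.

## 4 Conclusion

The transductive regression bound of Cortes and Mohri follows from its own concavity and a union bound over level sets. The same two steps, with an elementary tail estimate, give an explicit bound for all sample sizes. Any sharper bound for the level sets will carry over to bounded losses in the same way, provided that it is concave in the training error.

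## A Explicit Bound for a Single Set

Let $p=m/n$ and $q=u/n$. For $a,\alpha,w\ge0$, write

$$\varphi_{\alpha,w}(a)=a+\frac{w\alpha^2}{2}+\alpha\sqrt{a+\Big(\frac{w\alpha}{2}\Big)^2}.$$

The quadratic $D^2-\alpha^2(a+wD)$ in $D$ has the non-negative root $\varphi_{\alpha,w}(a)-a$, and its other root is non-positive. Therefore

$$a+D>\varphi_{\alpha,w}(a)\iff D>0\ \text{ and }\ D^2>\alpha^2(a+wD).\tag{6}$$

For a set $A$ of size $k$, let $Z=|A\cap\mathcal X_u|$. Since $\Delta(A)=Z/u-(k-Z)/m$,

$$Z-qk=npq\,\Delta(A).\tag{7}$$

The next proof uses the moment comparison of Chvátal [1979] to reach the relative entropy bound of Hoeffding [1963]. We compare $Z$ with $k$ trials of success probability $q$, rather than with $u$ trials of success probability $k/n$. This choice produces the constant $mu/(m+u)$.

**Proposition 1** *Let $L>0$, $\alpha=\sqrt{2L/(npq)}$ and $w=\max(p,q)$. For every $A\subseteq\mathcal X$,*

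$$\Pr\big[R(A)>\varphi_{\alpha,w}(\widehat R(A))\big]\le e^{-L}.$$

*Proof.* The event depends only on $Z$, and we may assume that it is nonempty. Let $z$ be the least value of $Z$ on the event, and let $a$ and $D$ be the corresponding values of $\widehat R(A)$ and $\Delta(A)$. It suffices to bound $\Pr[Z\ge z]$. By (6) and (7), $z>qk$, so $\theta=z/k$ is defined and lies in $(q,1]$.

A given set of $j\le u$ points lies in $\mathcal X_u$ with probability $\prod_{i=0}^{j-1}\frac{u-i}{n-i}\le q^j$, and a larger set never does. Hence, for $s\ge1$,

$$\mathrm E[s^Z]=\sum_{J\subseteq A}(s-1)^{|J|}\Pr[J\subseteq\mathcal X_u]\le(p+qs)^k.$$

Apply Markov's inequality with $s=\frac{\theta p}{(1-\theta)q}$, or let $s\to\infty$ if $\theta=1$. This gives

$$\Pr[Z\ge z]\le e^{-kK(\theta)},\qquad K(\theta)=\theta\log\frac\theta q+(1-\theta)\log\frac{1-\theta}{p},$$

with $0\log0=0$. We have $K(q)=K'(q)=0$ and, for $q<\xi<\theta$,

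$$\frac1{K''(\xi)}=\xi(1-\xi)\le pq+(p-q)(\xi-q)\le pq+(w-q)(\theta-q).$$

Taylor's theorem now yields

$$kK(\theta)\ge\frac{(z-qk)^2}{2\big(kpq+(w-q)(z-qk)\big)}=\frac{npq\,D^2}{2(a+wD)}>\frac{npq\,\alpha^2}{2}=L.$$

The first equality uses $z-qk=npqD$ and $k/n=a+qD$, from Equations 7 and 1. The strict inequality is (6). $\square$

When $m\le u$, we have $w=q$. By (1) and (6), the event in Proposition 1 is then $\Delta(A)>\alpha\sqrt{|A|/n}$. Thus, for all $\epsilon>0$,

$$\log\bar\Gamma(\epsilon)\le-\frac12\,\frac{mu}{m+u}\,\epsilon^2\qquad(m\le u).$$

This is the estimate that appears as an approximation in [Cortes and Mohri, 2006, Corollary 2].

## B Counterexamples for $m>u$

This appendix concerns Inequality 5 with $w$ replaced by $u/(m+u)$, which we call the uncorrected bound. Let $H$ consist of the single hypothesis $h=0$, and let the labels be $1$ on a nonempty set $A$ and $0$ elsewhere. Then $B=1$, $\mathcal A=\{\emptyset,A\}$, $\mathcal N=2$ and $d=1$.

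For a numerical example, take $m=99$, $u=1$, $|A|=1$ and $\delta=1/200$. With probability $1/100>\delta$, the point of $A$ is the test point, so that $\widehat R(h)=0$ and $R(h)=1$. The uncorrected bound asserts that $R(h)\le\frac2{99}\log400<0.13$. Its VC-dimension form asserts that $R(h)\le\frac2{99}\log(20000e)<0.23$. Both fail.

**Proposition 2** *For every rational $\rho>1$, there are $m,u$ with $m/u=\rho$, a set $A$, and $\delta\in(0,1)$ for which the uncorrected bound, with $\mathcal N=2$, fails with probability greater than $\delta$.*

*Proof.* The ratio $\rho$ fixes $p>q$. Let $v=4pq<1$, so that $1-v=(p-q)^2$. Take

$$|A|=k=2j+1,\qquad L=\frac{k(1-v)}{2v},\qquad\delta=2e^{-L}.$$

By (1), (6) and (7), the uncorrected bound fails exactly when

$$Z-qk>\sqrt{2kpqL}=\frac{k(p-q)}{2},$$

that is, when $Z>k/2$. As $n\to\infty$ with $k$ and $\rho$ fixed,

$$\Pr[Z=j+1]\to\binom{k}{j+1}q^{j+1}p^j\ge\frac{2^k}{k+1}\,q^{j+1}p^j=\frac{q\,v^j}{j+1}.$$

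On the other hand, $\delta\le2e^{-j(1/v-1)}$. Since $\log(1/v)<1/v-1$, we have $\delta<qv^j/(j+1)<1$ for large $j$. Fix such a $j$, and then take $n$ large enough. $\square$
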